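# Clustering Corrupted Clique Graphs with No Minimum Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic model of noisy similarity data starts from a disjoint union of cliques and reverses each vertex pair independently with a fixed probability $\alpha<1/2$. Ben-Dor, Shamir and Yakhini showed how to find a clustering that disagrees with such data no more than the true one does, provided that every cluster holds a constant fraction of the $n$ vertices. Later work reaches smaller clusters by recovering them exactly, an approach that ends at logarithmic size.

We remove the lower bound on cluster sizes. For fixed $\alpha$, we give a deterministic $n^{O(\log n)}$-time algorithm that, with high probability, meets the same guarantee for every cluster structure outside an explicit critical family. For equal clusters and any fixed $\varepsilon>0$, only sizes within a factor $1\pm O(\varepsilon)$ of one threshold are excluded. For every structure, critical or not, the output has with high probability at most $O(n)$ more disagreements than an optimal clustering. In the original setting the algorithm stops after $O(n^2)$ steps with high probability. Under a planted clique hypothesis, neither guarantee is attainable in time $n^{o(\log n)}$.

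## 1 Introduction

Genes with related functions tend to have similar expression patterns, and clustering is the usual way to look for such groups. Measured similarities contain errors, and the groups vary greatly in size. A data set may hold a few large families, many small ones, and many genes that belong to no family.

Ben-Dor, Shamir and Yakhini [6] model the data as a random corruption $G$ of a clique graph $H$. They ask for a clique graph that is at least as close to $G$ as $H$ is. Their Theorem 2.6 provides one in time $O(n^2\log^c n)$, when the error rate is fixed and all clusters have linear size. Finding the closest clique graph is NP-hard in general [5].

Most subsequent work aims at recovering $H$ itself. Polynomial-time algorithms recover clusters of size about $\sqrt n$ [18, 20], even in the presence of smaller ones [2, 19, 21]. Exhaustive search reaches size $C\log n$ [8], and Mazumdar and Saha [16] recover all clusters of that size in quasi-polynomial time. For arbitrary sizes, Mathieu and Schudy [15] approximate the optimal number of disagreements within a factor $1+O(n^{-1/6})$ in polynomial time, even in a semi-random model; see also [13]. The optimum has order $n^2$, so this is an additive error $O(n^{11/6})$. Recovering the large clusters and leaving the other vertices unclustered can lose about $n^{3/2}$ with the polynomial-time methods, and order $n\log n$ with [16].

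The goal set in [6] makes sense even when the clusters cannot be recovered. We give one algorithm, running in time $n^{O(\log n)}$, with two guarantees for every fixed error rate. Both hold with high probability.

- The output is at least as good as $H$, unless $H$ is *critical* (Definition 2.2). The clusters may have any mixture of sizes, down to single vertices.
- For every $H$, the output is within $O(n)$ disagreements of the optimum. Its saving over the all-singletons clustering is a $1-O(1/\log n)$ fraction of the best possible saving.

We also show that the running time is optimal up to the constant in the exponent, if detecting a planted clique requires time $n^{\Omega(\log n)}$.

The algorithm finds clusters approximately, from large to small, until they become indistinguishable from dense sets created by the noise. It then groups the remaining vertices into those accidental dense sets. A local search ensures that the approximation in the first phase loses nothing.

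Several ingredients come from earlier work. Growing clusters from enumerated cores and keeping the best outcome is the scheme of [6]. Our first two steps are versions of common-neighbor counting [10] and of [16]. Peeling clusters by size appears in [2], and repairing small components of doubtful vertices appears in [3, 9]. Lemma 2.7 adapts Bollobás's argument for coloring random graphs [7]; the largest dense subgraph of a random graph was determined in [4].

Section 2 describes and analyzes the algorithm. Section 3 proves the lower bound, and Section 4 lists what remains open.

## 2 The Clustering Algorithm

### 2.1 The Probabilistic Model

A *clique graph* is a disjoint union of cliques, called clusters. We identify it with a partition of the vertex set $V$, where $|V|=n$. The number of pairs on which two graphs differ is denoted by $\Delta$.

**Definition 2.1:** Given a clique graph $H$ and $0<\alpha<1/2$, the random graph $G=G_{H,\alpha}$ is obtained by reversing each pair of $H$ independently with probability $\alpha$. ∎

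Logarithms are natural. Put
$$\delta=1-2\alpha,\qquad L=\log\frac{1-\alpha}{\alpha},\qquad \lambda=\frac{\delta L}{2},\qquad \theta(m)=\frac1L\log\frac{m}{\log m},\qquad \theta=\theta(n).$$

**Definition 2.2:** Let $0<\varepsilon<1$, and let $k_t$ be the number of clusters of size $t$ in $H$. A size $t$ is *crowded* if $k_t\ge e^{(1-\varepsilon)\lambda t}$. We call $H$ *$\varepsilon$-critical* if it has a crowded size, and its largest crowded size $t$ satisfies $t\ge\sqrt{\log\log n}$ and $k_t\le e^{(1+\varepsilon)\lambda t}$. ∎

If all clusters have size $t$, then $H$ is critical only when $\log(n/t)$ lies within a factor $1\pm\varepsilon$ of $\lambda t$. The same threshold governs the approximate recovery of a single hidden community [11].

Throughout, $\alpha$ and $\varepsilon$ are fixed and $n$ is large. The positive constants $c,C$ and all asymptotic notation depend only on $\alpha$ and $\varepsilon$. In particular, *with high probability* (w.h.p.) means with probability $1-o(1)$, uniformly in $H$. Arithmetic operations have unit cost.

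### 2.2 The Algorithm

Let $A_{uv}=1$ for edges of $G$ and $A_{uv}=-1$ for non-edges. The *affinity* of a vertex to a set, and the *gain* and *density* of a set, are
$$a(v,S)=\sum_{u\in S\setminus\{v\}}A_{uv},\qquad f(S)=\sum_{\{u,v\}\subseteq S}A_{uv},\qquad \rho(S)=\frac{f(S)}{|S|}.$$
The gain $f(P)$ of a partition is the sum of the gains of its parts. Since $\Delta(P,G)=|E(G)|-f(P)$, our aim is to maximize the gain.

A set $S$ is *regular* if $|f(Q)-\delta|Q|^2/2|\le|S|^{7/4}$ for all $Q\subseteq S$. It is *strongly regular* if this holds with half the error. A vertex $v\in S$ is *weak* in $S$ if $a(v,S)<\frac78\delta|S|$. When no set is named, we mean weak in its own cluster.

Set
$$\zeta=\min\Big\{\frac\varepsilon2,\frac{\delta}{200(L+1)}\Big\},\qquad \eta=\frac\zeta4,\qquad \xi=\frac\zeta8,\qquad C_1=\frac{2+|\log 2L|}{L},$$
and let $K\ge2/\lambda$ be a constant large enough for Lemma 2.5.

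The subroutine PACK$(R)$ partitions a set $R$. If $|R|\le\log n$, it finds a partition of maximum gain. Otherwise it repeatedly removes a densest nonempty subset of at most $K\log n$ vertices. Singletons have density 0, so every part removed has nonnegative density.

---

**Peel and Pack**

*Input:* $G$, $\alpha$, $\varepsilon$.

1. *Shortcut.* Let $h=10\sqrt{n\log n}$ and $I_{uv}=\sum_{w\ne u,v}(A_{uw}+\delta)(A_{vw}+\delta)$. Take an unclustered vertex $v$. If $\max_{u\ne v}I_{uv}>3h$, cluster $v$ with all unclustered $u$ having $I_{uv}>h$, and repeat. If all vertices get clustered, return the result. At the first failure, discard these clusters and go on.

2. *Large clusters.* For each set $X$ of $\lceil K\log n\rceil$ vertices, let $S=\{v:a(v,X)>0\}$. Accept $S$ if it is disjoint from the sets already accepted, $|S|\ge K\log n$, $a(v,S)\ge(1-\xi)\delta|S|$ for all $v\in S$, and $a(v,S)\le0$ for all $v\notin S$. Let $V'$ be the set of remaining vertices.

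3. *Blocks.* A *block* is a regular set $S\subseteq V'$ with $|S|\le K\log n$, $\rho(S)\ge\theta+C_1$ and $S=\{v\in V':a(v,S)\ge\frac34\delta|S|\}$. Take a maximal family of disjoint blocks and apply PACK to the rest of $V'$. This is one candidate partition of $V'$.

4. *Levels.* For each integer $z$ from $\lfloor(\log\log n)/L\rfloor$ to $\lceil(2\log n)/L\rceil$, put $y=(1-\zeta)z$ and $r=\lfloor\sqrt z\rfloor$, and do the following.

   (a) Start with no cores. Run stages $t=\lfloor K\log n\rfloor$ down to $\lceil2z/\delta\rceil$. During stage $t$, let $U$ be the set of vertices of $V'$ whose affinity to every core recorded so far is below $\delta t/2$. While $U$ contains a regular $t$-set $P$, record the core $\{v\in U:a(v,P)\ge\frac34\delta t\}$. Record at most $n$ cores, and call them $\Gamma_1,\dots,\Gamma_k$.

   (b) For $v\in V'$, label $i\ge1$ has score $a(v,\Gamma_i)$ and label 0 has score $y$. A *hint* prescribes labels for at most $\log n$ vertices. A hinted vertex is *allowed* only its prescribed label. Any other vertex is allowed the labels that score within $12r$ of its best score. For a labeling $x$, put
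   $$f_y(x)=\sum_{i\ge1}f(x^{-1}(i))+y\,|x^{-1}(0)|.$$
   For each hint, start from any allowed labeling. Increase $f_y$ as long as possible by giving other allowed labels to at most $3r^2$ vertices at a time. The final classes $x^{-1}(i)$, $i\geq 1$, together with PACK$(x^{-1}(0))$, form a candidate.

5. Return the sets accepted in Step 2 together with the candidate of largest gain.

**Figure 1:** The clustering algorithm

---

### 2.3 Dense Sets

We use the following standard inequality.

**Theorem 2.3:** *(Hoeffding [12], McDiarmid [17]) Let $Y$ be a function of independent variables, where changing the $i$-th variable changes $Y$ by at most $2c_i$. For $x>0$, each of $\mathbb P(Y-\mathbb EY\ge x)$ and $\mathbb P(Y-\mathbb EY\le-x)$ is at most $\exp(-x^2/(2\sum c_i^2))$.*

A pair is *inner* if it lies within a cluster of $H$, and *cross* otherwise. The *pieces* of a set $S$ are its nonempty intersections with the clusters. Let $f_\times(S)$ be the contribution of cross pairs to $f(S)$.

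A pattern of signs with sum $a$ is $e^{La}$ times as likely on inner pairs as on cross pairs. Hence every sum $Y$ of cross signs satisfies
$$\mathbb Ee^{LY}=1,\qquad \mathbb P(Y\ge x)\le e^{-Lx}.\tag{1}$$
For a cluster $T$ of large size $t$ and $v\in T$, Theorem 2.3 gives
$$\mathbb P(T\text{ is not strongly regular})\le e^{-ct^{3/2}},\qquad \mathbb P(v\text{ is weak})\le e^{-\delta^2t/150}.\tag{2}$$
With a union bound it also shows that w.h.p. every set $S$, of size $t$ and with largest piece of size $q$, satisfies
$$|f(S)-\mathbb Ef(S)|\le2t^{3/2}\sqrt{\log n},\qquad\text{where }\ \mathbb Ef(S)\le\delta(qt-t^2/2).\tag{3}$$

**Lemma 2.4:** *Let $S$ be regular, of sufficiently large size $t$, and let $Q\subseteq S$ have size $q\ge1$.*

*(a) $|\rho(S)-\delta t/2|\le t^{3/4}$ and $\rho(Q)\le\delta q/2+t^{7/8}$.*

*(b) If $q\le(1-\xi)t$, then $\rho(S)-\rho(Q)\ge\max\{\rho(S)-q/2,\ \xi\rho(S)/2\}$.*

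*(c) If $q>(1-\xi)t$ and no vertex is weak in $S$, then $f(Q)\le q\rho(S)-\delta t(t-q)/4$.*

**Proof:** Always $\rho(Q)\le q/2$. Use this for $q\le t^{7/8}$, and regularity otherwise, to get (a). Part (b) follows. For (c), let $j=t-q<\xi t$. Then
$$f(Q)=f(S)-\sum_{v\in S\setminus Q}a(v,S)+f(S\setminus Q)\le q\rho(S)+j\big(\rho(S)-\tfrac78\delta t+j/2\big),$$
and the last bracket is at most $-\delta t/4$. ∎

Part (b) will be combined with the estimate
$$\sum_{q\ge2}z^{3q}\exp\big(-Lq\max\{z-q/2,\ \xi z/2\}\big)\le e^{-2Lz+o(z)}\qquad(z\to\infty).\tag{4}$$
Indeed, the terms with $q\le8/\xi$ are $e^{-qLz+o(z)}$, and the others are at most $e^{-q\xi Lz/4}$.

**Lemma 2.5:** *W.h.p. Step 2 accepts exactly the clusters of size at least $K\log n$. Also w.h.p., Step 1 returns $H$ if all clusters have size at least $C\sqrt{n\log n}$, and whenever it returns an answer, that answer is $H$ and all clusters have size at least $K\log n$.*

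**Proof:** The mean of $I_{uv}$ is $4\delta^2(t-2)$ if $u,v$ share a cluster of size $t$, and 0 otherwise. W.h.p. every $I_{uv}$ is within $h$ of its mean. This proves the claims about Step 1.

For large $K$, w.h.p. every cluster $T$ with $|T|\ge\frac12K\log n$ has $a(v,T)\ge(1-\xi)\delta|T|$ for all $v\in T$, and $a(v,T)\le-(1-\xi)\delta|T|$ for all $v\notin T$. Likewise, if $|T|\geq K\log n$, taking $X$ to be the first $\lceil K\log n\rceil$ vertices of $T$ gives $S=T$. So these clusters are generated and pass the affinity tests.

Conversely, let $S$ of size $t\ge K\log n$ pass the tests. Then $f(S)\ge(1-\xi)\delta t^2/2$. By (3), some cluster $T$ has $|S\cap T|\ge(1-\xi)t$. If $T\setminus S$ contained a set $Y$ of size $\lceil\xi t\rceil$, then (3) would give
$$\sum_{v\in Y}a(v,S)=f(S\cup Y)-f(S)-f(Y)\ge\delta(1-2\xi)t|Y|-10t^{3/2}\sqrt{\log n}>0,$$
contrary to the tests. Thus $|S\triangle T|\le2\xi t$. So $a(v,S)$ is positive on $T$ and negative elsewhere, which forces $S=T$. ∎

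From now on $V'$ denotes the union of the clusters smaller than $K\log n$.

Call a set $W$ *$z$-thin* if $|W|\le ze^{Lz-2}$ and all its pieces have size at most $z^2$. In the next two lemmas $z$ is sufficiently large, and we condition on all inner pairs. The set $W$ may therefore depend on those pairs.

**Lemma 2.6:** *If $W$ is $z$-thin, then with probability at least $1-e^{-z}$, every regular $S\subseteq W$ with $\rho(S)\ge z$ has a piece larger than $(1-\xi)|S|$.*

**Proof:** Give a subset $Q$ of a piece of $W$, of size $q$, the weight $w(Q)=e^{-Lz}$ if $q=1$, and $w(Q)=\exp(-Lq\max\{z-q/2,\xi z/2\})$ if $q\ge2$.

A counterexample $S$ has $|S|\ge2z$, and $f_\times(S)=\sum_Q|Q|(\rho(S)-\rho(Q))$, summed over its pieces. By Lemma 2.4(b) and (1), a given set is a counterexample with probability at most $\prod_Qw(Q)$. Multiply by $e^{|S|-2z}\ge1$ and sum over $S$. The failure probability is at most
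$$e^{-2z}\exp\Big(\sum_Qe^{|Q|}w(Q)\Big),$$
where $Q$ now ranges over all nonempty subsets of pieces of $W$. Singletons contribute at most $z/e$ to the sum. There are at most $z^{2q}e^{Lz}$ sets $Q$ of size $q$, so by (4) the others contribute $o(1)$. ∎

**Lemma 2.7:** *If $W$ is $z$-thin, then with probability at least $1-e^{-z}$, every $U\subseteq W$ of size $m\ge e^{Lz/2}$ contains a set of at most $(\log m)/\lambda$ vertices with density at least $\theta(m)-C$.*

**Proof:** Fix $U$. Let $\ell=\lfloor2(\theta(m)-C')/\delta\rfloor$, with the constant $C'$ chosen so that $\kappa:=(\ell/m)e^{\lambda\ell}\le e^{-4\lambda}$. Then $\ell=(1-o(1))(\log m)/\lambda$.

Call an $\ell$-subset of $U$ *good* if all its pairs are cross pairs, it is regular, no vertex is weak in it, and it spans exactly $\lceil(1-\alpha)\binom\ell2\rceil$ edges. All good sets have the same gain $g$, and $\delta(\ell-1)/2\le g/\ell\le\delta\ell/2$.

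By thinness, at least half of the $\ell$-subsets have only cross pairs. If the pairs of such a set were inner, the other three conditions would hold with probability at least $c/\ell$, by Stirling's formula and (2). The likelihood ratio is $e^{Lg}$. So the expected number of good sets is at least $(c/2\ell)\mu$, where $\mu=\binom m\ell e^{-Lg}$.

For a good set $S$, let $d(S)$ count the good sets sharing at least two vertices with it, including $S$ itself. Condition on the pairs of $S$. At most $\binom m\ell(\ell/m)^q$ sets meet $S$ in a given $q$-set $Q$. By (1), each is good with probability at most $e^{-L(g-f(Q))}$. The conditional mean of $d(S)$ is therefore at most
$$\mu\sum_{Q\subseteq S,\ q\ge2}\kappa^qe^{-Lq(\rho(S)-\rho(Q))}.$$
The terms with $q\le(1-\xi)\ell$ sum to at most $m^{-2+o(1)}$, by Lemma 2.4(b) and (4). By Lemma 2.4(c), the others sum to at most $\kappa^{\ell/2}\sum_{j\ge0}(\ell e^{-L\delta\ell/4})^j\le m^{-2+o(1)}$.

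Let $Y$ be the largest number of good sets no two of which share a pair. Order the good sets at random, and keep each one that precedes all those it shares a pair with. This shows $Y\ge\sum_{S\text{ good}}1/d(S)$, so Jensen's inequality gives $\mathbb EY\ge m^{2-o(1)}$. Changing one pair changes $Y$ by at most 1. Hence $\mathbb P(Y=0)\le\exp(-m^{2-o(1)})$. There are only $e^{O(m\log m)}$ sets $U$ of size $m$, and a union bound finishes the proof. ∎

We next bound the optimum in terms of
$$F=\sum_{T}\max\{f(T),\theta|T|\},$$
where the sum runs over the clusters of $H$.

Call a cluster $T\subseteq V'$ *exceptional* if $|T|\ge\theta/2$ and it has a weak vertex, or if $\delta|T|\ge1.8\theta$ and some $v\notin T$ has $a(v,T)\ge\frac58\delta|T|$. By (1), (2) and Markov's inequality, w.h.p. the exceptional clusters hold at most $n^{1-c}$ vertices. Also w.h.p. all clusters of size at least $\theta/2$ are regular, and those outside $V'$ have no weak vertex.

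**Lemma 2.8:** *W.h.p. every partition of $V$ has gain at most $F+O(n)$.*

**Proof:** Let $Q$ be a nonempty $q$-subset of a cluster $T$ of size $t$. Give it the weight $w(Q)=e^{-L\theta}t2^{-q}/\binom tq$ and the value
$$\operatorname{val}(Q)=f(Q)+\theta+\min\{q-1,t-q\}\frac{\log t}{L}.$$
The weights sum to at most $\log n$. So $\sum_S\prod_Qw(Q)\le n$, where $Q$ runs over the pieces of $S$. By (1), w.h.p. $e^{Lf_\times(S)}\prod_Qw(Q)\le n^2$ for all $S$.

Taking logarithms gives $f(S)\le\sum_Q\operatorname{val}(Q)+O(|S|)$ when $|S|\ge\theta$. When $|S|<\theta$, we have $f(S)\le\theta|S|=\sum_{v\in S}\operatorname{val}(\{v\})$. Thus the gain of any partition exceeds the total value of some refinement of $H$ by at most $O(n)$.

Exceptional clusters contribute $O(n^{1-c}\log n)$ to this value. For any other $T$, put $b=\max\{\rho(T),\theta\}$. It suffices to show $\operatorname{val}(Q)\le q(b+2)$. This is clear for $q=1$. Note that $\log t=o(b)$.

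- If $2\le q\le b/2$, the three terms of the value are at most $qb/4$, $qb/2$ and $o(qb)$.
- If $q>b/2$, then $\theta\le2q$ and $T$ is regular. By Lemma 2.4(b) or (c), the first and third terms together are at most $qb$. ∎

### 2.4 The Right Level

We analyze Step 4 at one level, determined by $H$. For $v\in V'$ in cluster $T$, let $a(v)=a(v,T)$ and define
$$u(v)=\min\{a(v),\delta|T|/2\},\qquad W(x)=\{v\in V':u(v)\le x\},\qquad M(x)=\mathbb E|W(x)|.$$
The sets $W(x)$ depend only on inner pairs.

Let $z$ be the least integer, at least $\lfloor(\log\log n)/L\rfloor$, such that $M(x)\le e^{(1-\eta)Lx}$ for all integers $x\ge z$. Since $M\le n$, Step 4 tries this level. We fix this $z$, with its $y$ and $r$, for the rest of Section 2. Note that $z,r\to\infty$ and $r=o(z)$. By Markov's inequality, w.h.p.
$$|W(x)|\le e^{(1-\eta/2)L(x+1)}\quad\text{for all real }x\ge z.\tag{5}$$

A cluster $T\subseteq V'$ is *visible* if $\delta|T|/2\ge(1-\xi)z$. There are at most $M(\delta t/2)\le e^{O(t)}$ visible clusters of size $t$. By (2), w.h.p. they are all strongly regular.

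Let $T$ be visible and $v\in V'\setminus T$.

- The vertex $v$ is *drawn* to $T$ if $a(v,T)\ge y-18r$ and $u(v)\le\max\{a(v,T),z\}+18r$.
- The pair $(v,T)$ is a *link* if the cluster of $v$ is visible and $a(v,T)\ge\max\{u(v),y\}-18r$.

We view a link as an edge between the two clusters. The vertex of a link $(v,T)$ is drawn to $T$.

**Lemma 2.9:** *W.h.p. every visible cluster has fewer than $r$ weak vertices and fewer than $r$ vertices drawn to it, and no $r$ links with distinct vertices form a connected multigraph.*

**Proof:** Let $T$ be visible, of size $t$. Apply Theorem 2.3 to the sum of the affinities of $r$ of its vertices. They are all weak with probability at most $e^{-crt}$. This beats the $t^re^{O(t)}$ choices of cluster and vertices.

Next consider the *relaxed* definitions, with $20r$ in place of $18r$. Let
$$\varphi(x)=\exp\big(-Lx+(1-\eta)L\max\{x,z\}\big).$$
This function decreases at least geometrically, and a shift of $O(r)$ changes it by a factor $e^{O(r)}$. Our constants give $\varphi(y)\le e^{\delta^2t/300}$ and $\varphi(\delta t/2)\le e^{-\eta L\delta t/4}$. Therefore
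$$\Psi:=e^{-\delta^2t/150}\varphi(y)+\varphi(\delta t/2)\le e^{-ct}.$$

Let $X_t$ be a sum of $t$ independent inner signs. For $v\notin T$ we have $\mathbb P(a(v,T)=a)=e^{-La}\mathbb P(X_t=a)$, and $a(v,T)$ is independent of $u(v)$. So the expected number of vertices drawn to $T$ is at most
$$\sum_{a\ge y-20r}e^{-La}\,\mathbb P(X_t=a)\,M(\max\{a,z\}+20r)\le e^{O(r)}\Psi.$$
Here we split the sum at $\frac78\delta t$ and used Theorem 2.3.

For any cluster $T'\subseteq V'$ and any $w\in T'$, we have $\mathbb P(X_{|T'|}=a)\le\mathbb P(u(w)\le a+1)$. Hence
$$\sum_{T'\not\ni v}\mathbb P(a(v,T')\ge x)\le\sum_{a\ge x}e^{-La}M(a+1)=O(\varphi(x)).$$
A vertex $v\in T$ has $u(v)=\delta t/2$ unless it is weak. So the expected number of links $(v,T')$ with $v\in T$ is at most $te^{O(r)}\Psi$. Both expectations are thus at most $e^{-ct}$, with a smaller $c$.

Now fix $r$ distinct vertices. For each pair among them, let one endpoint use an independent copy of the sign. Their rows of signs become independent, and each row changes by at most $2r$ in total. So the probability that they are all drawn to given clusters, or all form given links, is at most the product of the relaxed probabilities.

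It follows that $r$ vertices are drawn to $T$ with probability at most $e^{-crt}$. To count connected families of $r$ links, start from a smallest cluster of the family, of size $t$. Add the links one at a time, each touching one of the at most $r$ clusters already reached. The total probability for this starting cluster is at most $(2re^{-ct})^r$. Both bounds sum to $o(1)$ over the visible clusters. ∎

In particular, fewer than $r$ vertices of any visible cluster are vertices of links.

For a stage $t$, let $W_t=W(\delta t/2+3r)$ and $z_t=\delta t/2-t^{3/4}$. A cluster larger than $2t$ meets $W_t$ only in weak vertices. By (5) and Lemma 2.9, w.h.p. $W_t$ is $z_t$-thin for every integer $t\ge2z/\delta$.

**Lemma 2.10:** *W.h.p. there are distinct visible clusters $T_1,\dots,T_k$ with $|\Gamma_i\triangle T_i|\le3r$, and every other cluster $T\subseteq V'$ has $\delta|T|/2\le z+r$.*

**Proof:** The failure probabilities in Lemma 2.6 are summable over the stages. So w.h.p., for every stage $t$, each regular $t$-subset of $W_t$ has a piece larger than $(1-\xi)t$.

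We prove by induction that the cores recorded so far are as claimed, and that during stage $t$ every cluster in $V'$ larger than $t+r$ has a core. Both statements hold initially. Together they imply $U\subseteq W_t$.

Consider a visible cluster $T$ without a core. A vertex $v\in T\setminus U$ has affinity at least $\delta t/2-3r$ to some $T_i$. Since $|T|\le t+r$, the pair $(v,T_i)$ is a link. Hence
$$|T\setminus U|<r.\tag{6}$$

Let $P\subseteq U$ be the next regular $t$-set, and let $T$ be the cluster of its large piece. Then $T$ is visible. It has no core yet, since otherwise all of $T\cap U$ would be weak. So $|T|\le t+r$ and $|P\triangle T|\le3\xi t$.

The new core therefore contains every vertex of $T\cap U$ that is not weak. A vertex $v\notin T$ in the new core has $a(v,T)\ge\frac34\delta t-3\xi t\ge\max\{u(v),y\}$, so it is drawn to $T$. By (6) and Lemma 2.9,the new core differs from $T$ in at most $3r$ vertices.

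Finally, suppose that a cluster of size $t+r$ has no core when stage $t$ ends. By (6) it has $t$ vertices in $U$, and by strong regularity they form a regular set. The stage could not have ended. This completes the induction, and the last stage gives the bound on the other clusters. ∎

We call $T_1,\dots,T_k$ the *found* clusters. For a set $Y$ of weak vertices, let $\tau_Y$ give label $i$ to $T_i\setminus Y$ and label 0 to the rest of $V'$.

**Lemma 2.11:** *Assume the conclusions of Lemmas 2.9 and 2.10. For every set $Y$ of weak vertices and every hint that agrees with $\tau_Y$, Step 4(b) ends at a labeling $x$ with $f_y(x)\ge f_y(\tau_Y)$.*

**Proof:** Write $\tau=\tau_Y$. Call a labeling *tame* if every vertex has either an allowed label or its label under $\tau$. Comparing scores, and using $|\Gamma_i\triangle T_i|\le3r$, shows the following for any tame labeling.

- A vertex of $T_i$ with label 0 is weak.
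- A vertex $v\in T_i$ with a label $j\notin\{0,i\}$ gives a link $(v,T_j)$.
- A vertex outside $T_j$ with label $j$ is drawn to $T_j$.

So class $i$ differs from each of $T_i$ and $\tau^{-1}(i)$ in at most $3r$ vertices, and from $\Gamma_i$ in at most $6r$. Consequently, moving an unhinted vertex from a label that is not allowed to a best-scoring label increases $f_y$. The labeling stays tame.

Suppose $f_y(x)<f_y(\tau)$. The links in the second item, for the labeling $x$, have distinct vertices. They split the labels $1,\dots,k$ into connected components of at most $r$ labels each. We have
$$f_y(x)=y|V'|+\sum_{i\ge1}\big(f(x^{-1}(i))-y|x^{-1}(i)|\big),$$
so some component $\mathcal C$ contributes more under $\tau$ than under $x$.

Give the label $\tau(v)$ to every $v$ with $x(v)\in\mathcal C$ or $\tau(v)\in\mathcal C$. This changes at most $3r^2$ vertices. It makes the classes in $\mathcal C$ agree with $\tau$ and leaves the other nonzero classes intact, so it increases $f_y$. Now move each changed vertex whose new label is not allowed to a best-scoring label, one at a time. This increases $f_y$ further.

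The result is an allowed labeling, better than $x$, that differs from $x$ in at most $3r^2$ vertices. So the search would not have stopped. ∎

### 2.5 The Main Theorem

**Theorem 2.12:** *Fix $0<\alpha<1/2$ and $0<\varepsilon<1$. The algorithm of Figure 1 runs in time $n^{O(\log n)}$. For every clique graph $H$ on $n$ vertices, its output $\mathcal A(G)$ on $G=G_{H,\alpha}$ satisfies the following w.h.p.*

*(i) If $H$ is not $\varepsilon$-critical, then $\Delta(\mathcal A(G),G)\le\Delta(H,G)$.*

*(ii) In all cases, $\Delta(\mathcal A(G),G)\le\min_P\Delta(P,G)+O(n)$, where $P$ ranges over all clique graphs on $V$. Both $\Delta(\mathcal A(G),G)$ and the minimum equal $|E(G)|-F\pm O(n)$.*

*(iii) If $H$ has $d$ clusters, each of size at least $C\sqrt{n\log n}$, then the output is $H$ and the time is $O(dn^2)$.*

Part (iii) shows that the theorem contains Theorem 2.6 of [6]. Parts (i) and (ii) are the new content.

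**Proof:** Every enumeration is over sets or labelings of $O(\log n)$ vertices. Each local search makes $O(n^3)$ improvements, since $f_y$ takes $O(n^3)$ values. This gives the time bound. Step 1 costs $O(n^2)$ per cluster, so (iii) follows from Lemma 2.5. By the same lemma, it remains only to examine the candidate partitions of $V'$.

*Proof of (ii).* The set $V'$ is $(\theta+C_1)$-thin. Let $S$ be a block of size $t$. By Lemma 2.4(a), $t\ge(2-o(1))\theta/\delta$. By Lemma 2.6, some cluster $T$ contains more than $(1-\xi)t$ of its vertices.

Suppose $|T\setminus S|\ge\xi t$. Since $T$ is regular and $|T|=O(t)$, the vertices of $T\setminus S$ have average affinity $\delta|S\cap T|-o(t)$ or more to $S\cap T$. One of them then has affinity at least $\frac34\delta t$ to $S$, which is impossible for a block. So $|S\triangle T|\le2\xi t$. If $T$ is not exceptional, the last condition in the definition of a block now gives $S=T$.

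Conversely, every non-exceptional cluster in $V'$ of density at least $\theta+C_1$ is a block. The chosen blocks that are not clusters cover $O(n^{1-c})$ vertices. So all but $O(n^{1-c})$ of the clusters in $V'$ of density at least $\theta+C_1$ are chosen. Each has gain $O(\log^2n)$. Hence
$$\sum_{S\text{ chosen}}\big(f(S)-\theta|S|\big)\ge\sum_{T\subseteq V'}\max\{f(T)-\theta|T|,0\}-O(n).$$

By Lemma 2.7, while $m\ge C\sqrt n$ vertices remain, PACK removes a set of density at least $\theta-\frac1L\log(n/m)-C$. Since $\sum_{m\le n}\log(n/m)\le n$, it obtains gain at least $\theta|R|-O(n)$ on its input $R$. The clusters outside $V'$ have density at least $\theta$. So the output has gain at least $F-O(n)$, and Lemma 2.8 gives (ii).

*Proof of (i).* Let $H'$ be the restriction of $H$ to $V'$. We show that level $z$ yields a candidate of gain at least $f(H')$. Put $Z=W(z+r)$. It contains all clusters of $V'$ that were not found, and $|Z|\le e^{Lz}$ by (5).

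**Case 1:** $z=\lfloor(\log\log n)/L\rfloor$. Then $|Z|\le\log n$, so some hint labels $Z$ according to $\tau_\emptyset$. A vertex outside $Z$ has score at least $z-3r>y+12r$ for its true label, so it is not allowed label 0.

Thus $x^{-1}(0)=\tau_\emptyset^{-1}(0)$. By Lemma 2.11, the nonzero classes have at least the total gain of the found clusters. PACK partitions $x^{-1}(0)$ optimally. The candidate therefore has gain at least $f(H')$.

**Case 2:** $z$ is larger. By minimality, $M(z-1)>e^{(1-\eta)L(z-1)}$. Use the empty hint, and put $y'=y-2z^{2/3}$. We proceed in four steps.

1. *Few clusters lie near the level.* Call a size $t$ *borderline* if $y'<\delta t/2\le z+r$. Suppose that a borderline size is crowded, and let $t'$ be the largest crowded size. Then $t'\ge\sqrt{\log\log n}$ and $Lz\le(1+2\zeta)\lambda t'$. If $t'<K\log n$, then
$$k_{t'}\le M(\delta t'/2)\le Ce^{(1-\eta)\max\{\lambda t',Lz\}}\le e^{(1+\varepsilon)\lambda t'}.$$
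Otherwise $k_{t'}\le n\le e^{\lambda t'}$. Either way $H$ would be $\varepsilon$-critical. So no borderline size is crowded, and the number $b$ of vertices in borderline clusters satisfies
$$b\le e^{(1-\varepsilon)Lz+o(z)}.$$

2. *Many vertices lie below the level.* For $1\le a\le N$ with $a\equiv N\pmod 2$, a sum of $N$ inner signs satisfies
$$\frac{\mathbb P(X_N=a-2)}{\mathbb P(X_N=a)}=e^{-L}\frac{N+a}{N-a+2}\ge e^{-L}.$$
Therefore $\mathbb P(X_N\le z)\le e^{\zeta Lz/2+o(z)}\,\mathbb P(X_N\le y')$. Apply this to the vertices in clusters above the borderline sizes. Clusters below those sizes lie entirely in $W(y')$. We get $M(z-1)\le b+e^{\zeta Lz/2+o(z)}M(y')$, and so
$$M(y')\ge e^{(1-3\zeta/4)Lz-o(z)}.$$

   Let $J_v$ be the indicator of $v\in W(y')$. Indicators from different clusters are independent. For distinct $v,w$ in one cluster, symmetry and conditional independence give $\operatorname{Cov}(J_v,J_w)=\operatorname{Var}\mathbb E[J_v\mid A_{vw}]$. By orthogonality, the sum of these terms over $w$ is at most $\operatorname{Var}J_v$. Hence $\operatorname{Var}|W(y')|\le2M(y')$, and w.h.p. $|W(y')|\ge M(y')/2$.

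3. *These vertices give a surplus.* Let $Y$ be the set of vertices of $W(y')$ in found clusters. Found clusters are visible, so each $v\in Y$ has $a(v)\le y'$ and is weak. Each found cluster has fewer than $r$ such vertices. Giving them label 0 therefore raises $f_y$ by at least $y-y'-r/2\ge1$ per vertex.

   At most $e^{Lz}$ clusters have $\delta|T|/2\le y'$. By Theorem 2.3, each has density above $y'+z^{2/3}$ with probability at most $e^{-z^{4/3}}$. So w.h.p. each of them has $y|T|-f(T)\ge|T|$. Every remaining cluster that was not found is borderline, and has $y|T|-f(T)\ge-O(z)|T|$. Lemma 2.11 now gives
$$f_y(x)\ge f_y(\tau_Y)\ge f(H')+|W(y')|-O(zb).$$

4. *PACK loses less than the surplus.* A vertex that is allowed label 0 lies in $Z$. Also $Z\subseteq W_t$ for $t=\lceil2z/\delta\rceil$, and this set is $z_t$-thin with $z_t=(1-o(1))z$. By Lemma 2.7, PACK removes sets of density at least $y$ as long as $z^2e^{Ly}$ or more vertices remain. So the candidate has gain at least $f_y(x)-yz^2e^{Ly}$.

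Combining the four steps, the candidate has gain at least
$$f(H')+e^{(1-3\zeta/4)Lz-o(z)}-e^{(1-\zeta)Lz+o(z)}>f(H').\qquad∎$$

Since $F\ge\theta n$, part (ii) shows that the output achieves a $1-O(1/\log n)$ fraction of the optimal gain.

## 3 A Lower Bound on the Running Time

Fix $0<\beta<1/2$, and let
$$p=\min\Big\{\frac12,\frac{\alpha}{1-\alpha}\Big\},\qquad s=\lceil n^\beta\rceil,\qquad k=\Big\lceil\frac{n\log^{3/2}n}{s^2}\Big\rceil.$$
Constants in this section may depend on $\beta$. Consider clique graphs with $k$ clusters of size $s$ and all other vertices singletons. Their only crowded size is 1, so they are not critical.

**Theorem 3.1:** *Suppose that a randomized $n^{o(\log n)}$-time algorithm returns w.h.p. a clique graph $P$ with $\Delta(P,G)\le\Delta(H,G)+O(n)$, for every $H$ of this form. Then some $n^{o(\log n)}$-time algorithm distinguishes w.h.p. between $G(n,p)$ and $G(n,p)$ with a clique planted on $s$ random vertices.*

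For $\alpha\ge1/3$ we have $p=1/2$. The assumption that no such distinguisher exists, for some $\beta$, is then implied by the Strongish Planted Clique Hypothesis [14]. For smaller $\alpha$ the corresponding assumption concerns $G(n,p)$.

**Proof:** Keep each edge of the input with probability $1-\alpha$, and turn each non-edge into an edge with probability $(\alpha-p(1-\alpha))/(1-p)$. The resulting graph $G_0$ is a corrupted clique graph. It has either only singleton clusters, or singletons and one random cluster $T_0$ of size $s$. Let $f_0$ be its gain function.

In one *trial*, choose $k-1$ random disjoint $s$-sets and resample the pairs inside each with edge probability $1-\alpha$. Run the algorithm on the resulting graph. Accept if some returned cluster $S$ has
$$f_0(S)+\delta\binom{|S|}2>2|S|^{3/2}\sqrt{\log n}.\tag{7}$$
Make $\lceil\exp(\log^{7/4}n)\rceil$ independent trials, each starting from $G_0$. If no clique was planted, (3) shows that w.h.p. no set at all satisfies (7).

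Suppose a clique was planted. A trial avoids $T_0$ with probability $\exp(-O(ks^2/n))=\exp(-O(\log^{3/2}n))$, whatever $T_0$ and $G_0$ are. So w.h.p. some trial avoids it. In the first such trial the algorithm sees $G_{H,\alpha}$, with $H$ of the stated form. Given $H$ and the output, $T_0$ is uniform among the $k$ large clusters.

Break the returned clusters of negative gain into singletons. This only increases the gain. By (3), all parts now have size at most $3s$. By (1), w.h.p. cross pairs contribute $O(n\log n)$ to the gain of each of the at most $n^n$ partitions.

For a large cluster $T$, let $q_T$ be its largest intersection with a part. By Lemma 2.4(a), the inner pairs of $T$ contribute at most $\delta sq_T/2+s^{15/8}$. On the other hand, $f(H)=(1+o(1))\delta ks^2/2$, which is much larger than $n\log n$. The algorithm's guarantee thus forces $\sum_Tq_T\ge(1-o(1))ks$.

So w.h.p. a returned cluster $S$ of size at most $3s$ contains half of $T_0$. By (3) applied to $G_0$, the left side of (7) is at least $\delta s^2/5-O(s^{3/2}\sqrt{\log n})$, and the trial accepts. ∎

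## 4 Discussion

For a fixed error rate, the guarantee of [6] needs no minimum cluster size, as long as the structure is not critical. Every structure can be clustered to within $O(n)$ disagreements of the optimum. The price is quasi-polynomial time, which Theorem 3.1 shows to be necessary under a planted clique hypothesis. The algorithm is not meant for practical use. Its constants are large, and the failure probability tends to zero slowly.

We have not proved the exact guarantee for critical structures. There the true clusters are about as dense as the accidental ones, and the task resembles finding a planted matching in a random hypergraph. Statistical physics predicts a hard phase for that problem [1], so some exception may be unavoidable, but we have no proof of this. It also remains open whether the error $O(n)$ can be reduced to $o(n)$, and how the results extend when $\alpha$ tends to $1/2$.
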